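# A SINGLE SPECTRAL GAP GIVES STRONG MIXING AND POLYNOMIAL-TIME LIKELIHOOD ESTIMATION FOR POSITIVE TWO-DIMENSIONAL GIBBS FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider second-order Gibbs random fields on the square lattice, with finitely many states and with local weights bounded above and away from zero. Neither homogeneity nor attractiveness is assumed. Suppose that the Gibbs sampler of one such field, at one temperature and under one boundary condition, has spectral gap at least $\gamma$ per sweep. We prove that the field is then strongly mixing on every sub-rectangle, whatever the values of the remaining pixels, with constants independent of the grid size. For fixed $\gamma$, weight bounds and number of states, this yields a deterministic polynomial-time approximation scheme for the partition function, based on a unilateral model with a logarithmic window. For a homogeneous field, it suffices that on each $n\times n$ grid one boundary condition give relaxation time $O(n^\alpha)$, with $\alpha<1$. The relaxation time is then bounded for all boundary conditions. The strong mixing result fails in three dimensions.

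## 1. INTRODUCTION

The likelihood of a *Gibbs random field* (GRF) image involves a partition function, which must usually be estimated. Potamianos and Goutsias [1] compared two estimators. The first samples from a unilateral ("mutually compatible") approximation of the GRF. The second, due to Ogata and Tanemura [2], runs the Gibbs sampler at the given temperature, and its analysis involves the second eigenvalue $\lambda_{\max}$ of one sweep. The sample sizes obtained in [1] for both estimators are, in general, exponential in the number of pixels. This leaves a basic question: *if the Gibbs sampler converges quickly for the model at hand, can its likelihood be computed quickly?*

The usual reductions of counting to sampling need samplers for other models, obtained by pinning pixels [3] or by changing the temperature [4]. Deterministic methods [5], [6] assume *strong spatial mixing*, which concerns all boundary conditions. Strong mixing on suitably regular domains is equivalent to a spectral gap that is *uniform* over domains and boundary conditions [7], [8]. Less is known without this uniformity. A logarithmic Sobolev inequality for one Gibbs measure implies uniform ergodicity [9], and Zitt [10] derives uniqueness from inequalities that are stronger than a spectral gap. To our knowledge, a gap for a single measure was not known to imply even uniqueness for general two-dimensional fields.

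We show that, in two dimensions, a single gap implies strong mixing and answers the question affirmatively. Two earlier works are closest to our proof. Bodineau and Martinelli [11] used a droplet test function to show that the low-temperature Ising model with plus boundary condition has relaxation time at least $n$, up to logarithms. Our main step constructs a test function for an arbitrary model, by averaging a log-likelihood ratio along a random growth process. Martinelli, Olivieri and Schonmann [12] proved that weak mixing implies strong mixing in the plane. We borrow their idea that a one-dimensional boundary cannot carry influence. Their hypothesis concerns domains of all shapes and is not available to us, so we give a separate argument.

Section 2 fixes the notation and the hypothesis. Section 3 derives a weak form of mixing from one gap, and Section 4 upgrades it to strong mixing. Section 5 treats the partition function, and Section 6 concludes.

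## 2. THE GRF AND ITS SPECTRAL GAP

Each site of $\mathbb Z^2$ takes values in a set $E$ with $R\ge2$ elements. Each $2\times2$ square carries a *local transfer function* (LTF)

$$\sigma_{ij}(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1})\in[e^{-\beta},e^{\beta}].$$

The field is *homogeneous* if $\sigma_{ij}$ does not depend on $(i,j)$. For a finite set $D$ and a configuration $\eta$, the *Gibbs distribution* on configurations that equal $\eta$ outside $D$ is

$$\pi_D^\eta(\mathbf h)=\frac{A(\mathbf h)}{Z},\qquad Z=\sum_{\mathbf h}A(\mathbf h),\tag{1}$$

where $A$ is the product of the LTF's whose squares meet $D$. A probability measure on $E^{\mathbb Z^2}$ is *Gibbs in* $D$ if it is a mixture of the $\pi_D^\eta$. It is then Gibbs in every subset of $D$. It remains Gibbs in $D$ after conditioning on, or reweighting by, sites outside $D$.

Distances $d$ are taken in the maximum norm. We write $S^{+g}$ for the set of sites within distance $g$ of $S$, and $v^{+g}$ when $S=\{v\}$. The total variation distance and the relative entropy of the marginals on $S$ are denoted by $\|\nu-\mu\|_S$ and $\mathcal H_S(\nu,\mu)$. Put $b=8\beta+\ln R$. We use three standard facts.

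* **(F1)** If $\mu$ is Gibbs in $S$, every pattern on $S$ has probability at least $e^{-b|S|}$.
* **(F2)** If $\nu$ and $\mu$ are Gibbs in $S$, the ratio of their marginals on $S^{+1}$ depends only on the sites of $S^{+1}\setminus S$.
* **(F3)** We have $2\|\nu-\mu\|_S^2\le\mathcal H_S(\nu,\mu)$ and $1-\|\nu-\mu\|_S\ge\frac12e^{-\mathcal H_S(\nu,\mu)}$ [13, Section 2.4].

Let $\mathbf{Var}_v$ denote the variance when site $v$ alone is resampled according to (1). If $\mu$ is Gibbs in $S$, its *gap on* $S$ is the largest $\gamma$ such that

$$\gamma\,\mathbf{Var}_\mu[f]\le\sum_{v\in S}\mathbf E_\mu[\mathbf{Var}_v f]\tag{2}$$

for all $f$ depending only on $S$. The gap is at most $1$, and it does not decrease when $S$ shrinks.

Our hypothesis has parameters $0<\gamma\le1$ and $0\le\alpha<1$.

**Condition G($\gamma,\alpha$):** For every $n$ and every $n\times n$ square $Q$, *some* measure that is Gibbs in $Q$ has gap at least $\gamma n^{-\alpha}$ on $Q$.

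It covers three situations.

**(a)** *One model on one grid.* Let $\Lambda$ be an $M\times N$ grid, and let $\pi_\Lambda^\eta$ have gap $\gamma$. A sweep of $MN$ updates at independent uniform sites has $\lambda_{\max}=(1-\gamma/MN)^{MN}$, so $\gamma\ge1-\lambda_{\max}$. Freeze at $\eta$ all arguments of the LTF's that lie outside $\Lambda$. For the resulting LTF's, the product of the law on $\Lambda$ with independent uniform sites outside is Gibbs in every finite set. Since (2) tensorizes, G($\gamma,0$) holds.

**(b)** *One infinite-volume Gibbs measure* that satisfies (2) for all finite $S$. Again G($\gamma,0$) holds.

**(c)** *A homogeneous field* for which, on each $n\times n$ grid, one boundary condition gives gap at least $\gamma n^{-\alpha}$.

## 3. WEAK MIXING FROM A SINGLE GAP

Constants in this section depend only on $\beta$ and $R$.

**Theorem 1:** Let $S$ be finite and nonempty, and let $\nu$ and $\mu$ be Gibbs in $B=S^{+g}$. Assume that $\mu$ has gap at least $\gamma>0$ on $B$, and that $\mathcal H_B(\nu,\mu)\le J$, with $J\ge2$. If

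$$g\ge C_0\left(\sqrt{J/\gamma}+\ln|B|\right)\ln J,\tag{3}$$

then $\|\nu-\mu\|_S\le1/4$.

No gap is assumed for $\nu$. By (F1) and (F2), $J$ may be taken proportional to the perimeter of $B$. For a fixed gap, the boundary of an $n\times n$ square is therefore largely forgotten at depth of order $\sqrt n\ln n$. The proof rests on the following lemma.

**Lemma 1:** Let $\nu$ and $\mu$ be Gibbs in $B=S^{+m}$, and let $\mu$ have gap at least $\gamma$ on $B$. Assume that $|\ln(\nu(\mathbf h_B)/\mu(\mathbf h_B))|\le J$ for all $\mathbf h$, with $J\ge1$. If $m\ge C_1(\sqrt{J/\gamma}+\ln|B|)$, then

$$\mathcal H_S(\nu,\mu)\le\tfrac12\mathcal H_B(\nu,\mu)+\tfrac1{200}.$$

*Proof:* **Step 1: the test function.** We grow a random set $G_t\subset B$ from $G_0=S$, by a variant of Richardson's model [14]. After joining the set, each site $v\in S^{+(m-1)}$ waits an independent exponential time of mean one. It then *fires*, which adds $v^{+1}$ to the set. The other sites of $B$, called *outer*, never fire.

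Put $T=m/(16e)$. An outer site can join by time $T$ only if some self-avoiding path of $m$ sites leading to it has total waiting time at most $T$. Hence, for outer $v$,

$$Pr[v\in G_T]\le 8^mT^m/m!\le2^{-m}.\tag{4}$$

With $\mathbb E$ denoting expectation over the growth, define

$$\ell_G(\mathbf h)=\ln\frac{\nu(\mathbf h_G)}{\mu(\mathbf h_G)},\qquad F(\mathbf h)=\frac1T\int_0^T\mathbb E[\ell_{G_t}(\mathbf h)]\,dt .$$

Since $S\subset G_t\subset B$, we have

$$|F|\le J,\qquad \mathbf E_\nu[F]\ge\mathcal H_S(\nu,\mu),\qquad \mathbf E_\mu[F]\le0.\tag{5}$$

**Step 2: its gradient.** Let $\mathbf h^{v,u}$ be $\mathbf h$ with the value at $v$ replaced by $u$, and put $\nabla_vf(\mathbf h)=\max_u|f(\mathbf h^{v,u})-f(\mathbf h)|$. The ratio $q_{v,u}(\mathbf h)=A(\mathbf h^{v,u})/A(\mathbf h)$ depends only on $v^{+1}$ and lies in $[e^{-8\beta},e^{8\beta}]$. For $v\in G$, the Gibbs property gives

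$$\ell_G(\mathbf h^{v,u})-\ell_G(\mathbf h)=\ln\frac{\mathbf E_\nu[q_{v,u}\mid\mathbf h_G]}{\mathbf E_\mu[q_{v,u}\mid\mathbf h_G]}.$$

Thus $\nabla_v\ell_G\le16\beta$, and

$$\nabla_v\ell_G(\mathbf h)\le e^{16\beta}\,\|\nu(\cdot\mid\mathbf h_G)-\mu(\cdot\mid\mathbf h_G)\|_{v^{+1}}.\tag{6}$$

Moreover, $\nabla_v\ell_G=0$ if $v\notin G$ or if $v^{+1}\subset G$.

Let $\omega$ be *any* probability distribution on $E^B$, and put

$$\Psi(G)=\mathcal H_G(\omega,\nu)+\mathcal H_G(\omega,\mu).$$

For $v\in G$ not outer, insert $\omega(\cdot\mid\mathbf h_G)$ between the two measures in (6). By (F3) and the chain rule for relative entropy,

$$\mathbf E_\omega[(\nabla_v\ell_G)^2]\le e^{32\beta}\,[\Psi(G\cup v^{+1})-\Psi(G)].\tag{7}$$

The growth process is chosen so that these increments telescope:

$$\mathbb E\int_0^T\sum_{v\in G_t\cap S^{+(m-1)}}[\Psi(G_t\cup v^{+1})-\Psi(G_t)]\,dt=\mathbb E[\Psi(G_T)]-\Psi(S)\le\Psi(B).\tag{8}$$

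For a site $v$ that is not outer, $\nabla_v\ell_{G_t}$ vanishes before $v$ joins and after it fires. The time in between has mean at most one, so the Cauchy-Schwarz inequality gives

$$(\nabla_vF)^2\le T^{-2}\,\mathbb E\int_0^T(\nabla_v\ell_{G_t})^2\,dt.$$

For outer $v$, (4) gives $\nabla_vF\le16\beta\,2^{-m}$. Combining these bounds with (7) and (8), we obtain

$$\mathbf E_\omega\Big[\sum_{v\in B}(\nabla_vF)^2\Big]\le\frac{e^{32\beta}\,\Psi(B)}{T^2}+(16\beta)^2\,|B|\,4^{-m}.\tag{9}$$

**Step 3: its exponential moment.** We use the classical doubling argument (see [15]). For $0\le\lambda\le2$, let $\Phi(\lambda)=\mathbf E_\mu[e^{\lambda F}]$, and take $\omega=e^{\lambda F}\mu/\Phi(\lambda)$. By (5), $\mathcal H_B(\omega,\mu)\le4J$ and $\mathcal H_B(\omega,\nu)\le5J$. If $C_1$ is large enough, the right side of (9) is therefore at most $\delta\gamma$, where $\delta=1/400$.

A configuration and its resampling at $v$ are exchangeable under $\mu$. The mean value theorem thus gives

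$$\mathbf E_\mu[\mathbf{Var}_ve^{\lambda F/2}]\le(\lambda^2/4)\,\mathbf E_\mu[e^{\lambda F}(\nabla_vF)^2].$$

Applying (2) to $e^{\lambda F/2}$, we find that $\Phi(\lambda)-\Phi(\lambda/2)^2\le\delta\lambda^2\Phi(\lambda)/4$, and hence

$$\ln\Phi(\lambda)\le2\ln\Phi(\lambda/2)+\delta\lambda^2/2.$$

Iteration yields $\ln\Phi(2)\le2\mathbf E_\mu[F]+4\delta\le1/100$. Finally, by (5) and the variational formula for relative entropy,

$$2\mathcal H_S(\nu,\mu)\le\mathbf E_\nu[2F]\le\mathcal H_B(\nu,\mu)+\ln\Phi(2).\qquad\blacksquare$$

*Proof of Theorem 1:* Let $\rho=\nu(\mathbf h_B)/\mu(\mathbf h_B)$ and $J'=20(J+1)$. Since $\mathbf E_\nu[\max(\ln\rho,0)]\le J+1$, we have $\nu(\rho>e^{J'})\le1/20$. Let $\nu'$ be the probability measure proportional to $(\min(\rho,e^{J'})+1)\mu$. Then

$$\|\nu'-\tfrac12(\nu+\mu)\|_B\le1/40.$$

By (F2), $\nu'$ is Gibbs in $S^{+(g-1)}$. On every subset of $B$, its log-likelihood ratio with respect to $\mu$ is at most $J'+1\le31J$ in absolute value.

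Take $m=\lceil C_1(\sqrt{31J/\gamma}+\ln|B|)\rceil$ and $j=\lceil\log_2(3100J)\rceil$. For large $C_0$, condition (3) ensures that $jm\le g-1$. Applying Lemma 1 to $S,S^{+m},\dots,S^{+(j-1)m}$ gives

$$\mathcal H_S(\nu',\mu)\le2^{-j}\cdot31J+1/100\le1/50.$$

By (F3), $\|\nu'-\mu\|_S\le1/10$. Therefore $\|\nu-\mu\|_S\le2(1/10+1/40)=1/4$. $\blacksquare$

A first consequence extends the bound of [11] from the Ising model to all of our fields and all boundary conditions.

**Corollary 1:** If the LTF's admit more than one infinite-volume Gibbs measure, then, for all large $n$ and *every* $\eta$, the gap of $\pi^\eta_{Q_n}$ on $Q_n=[-n,n]^2$ is at most $C(\ln n)^2/n$.

*Proof:* There are two mutually singular Gibbs measures [16, Chapter 7]. Their distance on some fixed $S=Q_{n_0}$ exceeds $1/2$, so they cannot both lie within $1/4$ of $\pi_{Q_n}^\eta$ on $S$. By (F1) and (F2), we may take $J=8bn$ in Theorem 1. Condition (3) must then fail for $g=n-n_0$, which gives the bound. $\blacksquare$

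## 4. STRONG MIXING

From now on we assume Condition G($\gamma,\alpha$). Constants may depend on $\beta,R,\gamma,\alpha$, and on auxiliary parameters that are held fixed, but not otherwise on the LTF's. A *cutting line* is a horizontal or vertical line that runs between lattice sites.

**Theorem 2:** Assume G($\gamma,\alpha$). For every $k$, there exist $L$ and $c>0$ with the following property. Partition the plane by a square grid of cutting lines of mesh $L$, together with at most $k$ further cutting lines in each direction. Let $D$ be a finite union of the resulting cells. If $S\subset D$, and if $\eta$ and $\eta'$ differ only at a site $y\notin D$, then

$$\|\pi_D^\eta-\pi_D^{\eta'}\|_S\le2e^{-c\,d(y,S)}.\tag{10}$$

The case $k=2$ includes all rectangles. The set $S$ may touch the boundary of $D$, where Theorem 1 gives no information. We handle this by showing that the relative entropy along a line that runs up to the boundary grows more slowly than the logarithm of its length.

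Define

$$\Delta(S,g)=\max_{\eta,\eta'}\|\pi_{S^{+g}}^\eta-\pi_{S^{+g}}^{\eta'}\|_S .$$

This is nonincreasing in $g$, and it bounds the distance on $S$ between any two measures that are Gibbs in $S^{+g}$. Coupling first on $S^{+(g+1)}\setminus S^{+g}$ shows that

$$\Delta(S,g+1+g')\le\Delta(S,g)\,\Delta(S^{+(g+1)},g').\tag{11}$$

We call $a\in(0,1)$ *admissible* if, for all sufficiently large integers $s$, every rectangle $S$ with sides at most $s$ satisfies $\Delta(S,\lceil s^a\rceil)\le s^{-2}$. The threshold on $s$ must be uniform over all LTF's that satisfy our assumptions.

For a horizontal segment $I$ of sites, let $I[g]$ be the union of its vertical translates by at most $g$. This rectangle does not extend beyond the ends of $I$. Vertical segments are treated symmetrically.

**Lemma 2:** Let $a$ be admissible, and put $\theta=\ln2/\ln(1/a)$. Let $I_1,\dots,I_n$ be segments of at most $l$ sites each, with $l\ge2$, and let $g\ge l^a$ be an integer. Assume that each $I_j[g]$ is disjoint from $I_1,\dots,I_{j-1}$, and that $\nu$ and $\nu'$ are Gibbs in each $I_j[g]$. Then

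$$\mathcal H_{I_1\cup\dots\cup I_n}(\nu,\nu')\le Cn(\ln l)^\theta.$$

*Proof:* By the chain rule, it suffices to treat one segment $I$, with $g=\lceil l^a\rceil$. Let $u(l)$ be the supremum of $\mathcal H_I(\nu,\nu')$ in this case. By (F1), $u(l)\le bl$.

Let $l$ be large. Split $I$ into two end pieces of at most $g$ sites each and a middle piece $I'$, possibly empty, with $(I')^{+g}\subset I[g]$. Admissibility gives $\|\nu-\nu'\|_{I'}\le l^{-2}$. Summing over patterns on $I'$ and using (F1),

$$\mathcal H_{I'}(\nu,\nu')\le\sum(\nu-\nu')\ln(\nu/\nu')\le2l^{-2}\cdot bl\le1.$$

If $I''$ is an end piece, then $I''[g]$ misses the other two pieces. Both measures therefore remain Gibbs in $I''[g]$ after conditioning on those pieces. The chain rule gives

$$u(l)\le1+2u(\lceil l^a\rceil).$$

After $j$ iterations, the logarithm of the argument is at most $a^j\ln l+\ln2/(1-a)$. It is bounded once $j\ge\ln\ln l/\ln(1/a)$, so $u(l)\le C(\ln l)^\theta$. $\blacksquare$

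We need $\theta<1$, that is, an admissible $a<1/2$. Theorem 1 alone does not provide this, even when $\alpha=0$, but it can be applied repeatedly together with Lemma 2.

**Lemma 3:** Every $a\in(\alpha/2,1)$ is admissible.

*Proof:* Call a pair $(p,q)$, with $p\ge0$ and $q>0$, *valid* if the following holds for all large $s$. Whenever $g\ge s^p$ is an integer, $S$ is a rectangle, $B=S^{+g}$ has sides at most $3s$, and $\nu,\nu'$ are Gibbs in $B^{+g}$, we have $\mathcal H_B(\nu,\nu')\le s^q$.

We first show that, if $(p,q)$ is valid, then every $a$ satisfying

$$\max\{p,(q+\alpha)/2\}<a<1\tag{12}$$

is admissible. Choose $a'$ strictly between the maximum in (12) and $a$, and put $g=\lceil s^{a'}\rceil$. Let $S$ have sides at most $2s$. For large $s$, the set $S^{+2g}$ lies in a square of side $3s$. Let $\mu$ be the measure that Condition G provides for this square. Inequality (3) holds with $J=s^q$ and gap $\gamma(3s)^{-\alpha}$. Every $\pi^\eta_{S^{+2g}}$ is thus within $1/4$ of $\mu$ on $S$, so $\Delta(S,2g)\le1/2$.

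Now let $S$ have sides at most $s$, and put $j=\lceil2\log_2s\rceil$. Applying (11) to $j$ successive enlargements of $S$ gives $\Delta(S,j(2g+1))\le s^{-2}$. Since $j(2g+1)\le s^a$ for large $s$, the number $a$ is admissible.

Let $a_*$ be the infimum of the admissible numbers. By (F2), $\mathcal H_B$ equals the relative entropy on the outermost layer of $B$. By (F1), it is at most $12bs$. Hence $(0,q)$ is valid for every $q>1$, and $a_*\le(1+\alpha)/2<1$.

Next, take an admissible $a$ and a number $x\in(0,1)$. Put $l=\lfloor s^x\rfloor$, and let $g\ge s^{ax}$. Divide the outermost layer of $B=S^{+g}$ into $O(s^{1-x})$ segments of at most $l$ sites. List first the segments of the top and bottom rows, including the corners, and then those of the two remaining sides. Opposite sides are at distance at least $2g$, so Lemma 2 applies. It shows that $(ax,q)$ is valid for every $q>1-x$. Letting $a$ decrease to $a_*$, we obtain

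$$a_*\le\max\{a_*x,\,(1-x+\alpha)/2\}.$$

If $a_*>0$, this forces $a_*\le(1-x+\alpha)/2$. Letting $x\to1$ gives $a_*\le\alpha/2$. $\blacksquare$

**Lemma 4:** For every $k$, the following holds for all large $r$. Let $D$ be finite, and let $y\notin D$. Assume that, inside $y^{+2r}$, the set $D$ is a union of cells formed by at most $k$ cutting lines in each direction. If $\eta$ and $\eta'$ differ only at $y$, then

$$\|\pi_D^\eta-\pi_D^{\eta'}\|_{D\setminus y^{+r}}\le r^{-3}.$$

*Proof:* Fix $a\in(\alpha/2,1/2)$, so that $\theta<1$. Put $l=3r$ and $g=\lceil l^a\rceil$. Consider the radii $t\le r$ that are positive multiples of $g+1$. Call $t$ *good* if no side of the ring $\{v:d(v,y)=t\}$ lies within distance $g$ of a parallel cutting line. Each line spoils at most two radii. For large $r$, there are therefore at least $r^{1/2}$ good radii.

For a good $t$, let $\Sigma_t$ be the part of the ring that lies in $D$. It consists of at most $4(k+1)$ segments $I$, each satisfying

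$$I[g]\subset D\setminus y^{+(t-g-1)}.$$

List the horizontal segments first, as in the proof of Lemma 3. Condition the two measures on any two patterns on a subset of $D\cap y^{+(t-g-1)}$. By Lemma 2, their relative entropy on $\Sigma_t$ is $O((\ln r)^\theta)=o(\ln r)$. By (F3), they can be coupled to agree on $\Sigma_t$ with probability at least $r^{-1/4}$.

Reveal the two fields on $D\cap y^{+t}$ for the good radii in increasing order, using such a coupling each time. Once they agree on some $\Sigma_t$, their conditional laws on $D\setminus y^{+t}$ coincide, and we complete them identically. The probability that this never happens is at most $(1-r^{-1/4})^{r^{1/2}}\le r^{-3}$. $\blacksquare$

*Proof of Theorem 2:* We use a standard recursive coupling (compare [17]). Fix $r\ge72$ for which Lemma 4 holds with $k+2$ lines, and put $L=2r$. Every square $y^{+2r}$ is crossed by two grid lines in each direction, so Lemma 4 applies to all the domains of the theorem. For a fixed partition, let $\phi(n)$ be the supremum of the left side of (10) over all choices with $d(y,S)\ge n$.

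Let $n\ge4r$. Let $U$ be the $3\times3$ array of grid blocks centered at the block that contains $y$. Then $y^{+2r}\subset U\subset y^{+(4r-1)}$ and $|U|=36r^2$. The set $D\setminus U$ contains $S$ and is again a union of cells.

Couple the two fields as in Lemma 4, and then resample both of them in $D\setminus U$. With probability at least $1-r^{-3}$, the two boundary conditions for this resampling differ only inside $y^{+r}$, and they give the same law. Otherwise, they differ at no more than $|U|$ sites, each at distance at least $n-4r$ from $S$. Changing these sites one at a time gives

$$\phi(n)\le r^{-3}\cdot36r^2\,\phi(n-4r)\le\tfrac12\phi(n-4r).$$

Since $\phi\le1$, inequality (10) follows with $c=\ln2/(4r)$. $\blacksquare$

**Corollary 2:** Under G($\gamma,\alpha$), the infinite-volume Gibbs measure is unique. Moreover, the gap of $\pi_\Lambda^\eta$ is bounded away from zero, uniformly over all rectangles $\Lambda$ and all $\eta$.

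*Proof:* Uniqueness follows by summing (10) over the boundary of a large square. For the gap, we recall the block argument (see [18]). Let every $w\times w$ square $Q$ resample $Q\cap\Lambda$ at rate one. A single disagreement at $y$ is removed at rate $w^2$. Each of the $4w+4$ squares adjacent to $y$ can be coupled, by (10), so as to create at most $(2t+1)^2+2w^2e^{-ct}$ new disagreements on average. For $t=\lceil w^{1/4}\rceil$, this is $o(w)$.

For a large fixed $w$, the expected Hamming distance thus contracts at rate at least one. By path coupling, this holds for every pair of initial states, and such a contraction rate is a lower bound on the spectral gap [19, Chapters 13 and 14]. Finally, the conditional law of a block has density bounded above and below with respect to the uniform law. It therefore satisfies (2) with a constant depending only on $w$, $\beta$ and $R$, which turns the block gap into a single-site gap. $\blacksquare$

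For a homogeneous field, Corollary 2 gives a dichotomy. Either the relaxation time on $n\times n$ grids is bounded for *all* boundary conditions, or it fails to be $O(n^\alpha)$, for each $\alpha<1$, even under the *best* boundary conditions. The heuristics of [11] suggest that the exponent $1$ cannot be raised. We do not prove this.

Theorem 2 is false in three dimensions. The following example is in the spirit of the conditional phase transitions of [20]. On one lattice plane, place independent fair signs $u_v$. On an adjacent plane, place the pairs $z_{v,i}=u_vu_{v+e_i}\zeta_{v,i}$, $i=1,2$, where the signs $\zeta_{v,i}$ are independent with weights $e^{\kappa\zeta}$. Take $E=\{-1,1\}^2$, and let all remaining signs be independent and fair.

This field is a product measure in the variables $(u,\zeta)$, and changing one variable changes at most four neighboring sites. Hence (2) holds with a positive constant for all finite $S$. If we fix $z\equiv1$, however, the signs $u$ form a planar Ising model with coupling $\kappa$. For large $\kappa$, plus and minus boundary values on an $n\times n\times1$ box give different laws at its center, uniformly in $n$. Some single boundary site then has influence at least of order $1/n$, which contradicts (10).

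## 5. PARTITION FUNCTION ESTIMATION AT A SINGLE TEMPERATURE

Let $\pi=\pi_\Lambda^\eta$ be the Gibbs distribution on an $M\times N$ grid $\Lambda$, scanned in raster order. For $v\in\Lambda$, let $D_v$ consist of the sites of $\Lambda\cap v^{+r}$ that do not precede $v$. Define a boundary condition for $D_v$ by using $\eta$ outside $\Lambda$, the values of $\mathbf h$ at the sites that precede $v$, and one fixed symbol elsewhere. Let $\tau_v(\cdot\mid\mathbf h)$ be the marginal at $v$ of the corresponding Gibbs distribution on $D_v$, and put

$$P_r(\mathbf h)=\prod_{v\in\Lambda}\tau_v(h_v\mid\mathbf h).\tag{13}$$

Each factor depends only on $h_v$ and on the preceding sites within distance $r+1$. Thus $P_r$ is a unilateral model like those of [1] and [21], with a larger window. It has partition function one, and it can be sampled exactly in a single pass. Similar truncated conditional probabilities are used in [5] and [6]. In [1], the cost of importance sampling from a model $P$ is governed by

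$$D_{IS}(\pi,P)=\frac1{MN}\ln\sum_{\mathbf h}\frac{\pi(\mathbf h)^2}{P(\mathbf h)}.$$

**Theorem 3:** Assume G($\gamma,\alpha$). In particular, it suffices that the Gibbs sampler of $\pi$ itself have $\lambda_{\max}\le1-\gamma$. Then there exist $C,c>0$, depending only on $\beta,R,\gamma,\alpha$, such that

$$\max_{\mathbf h}\left|\ln\frac{\pi(\mathbf h)}{P_r(\mathbf h)}\right|\le CMNe^{-cr},\qquad D_{IS}(\pi,P_r)\le Ce^{-cr}.\tag{14}$$

For $0<\varepsilon<1$, there is a window $r=O(\ln(2MN/\varepsilon))$ for which

$$1-\varepsilon\le\frac{A(\mathbf h)/P_r(\mathbf h)}{Z}\le1+\varepsilon,\qquad\text{for every }\mathbf h.\tag{15}$$

The estimate $A(\mathbf h)/P_r(\mathbf h)$ is computed deterministically in $(2MN/\varepsilon)^C$ arithmetic operations.

*Proof:* Each $D_v$ is bounded by at most three cutting lines in each direction, so Theorem 2 applies with $k=3$. The true conditional law of site $v$, given the preceding sites, is an average of marginals of Gibbs distributions on $D_v$. Among the sites adjacent to $D_v$, their boundary conditions differ from the one defining $\tau_v$ at no more than $8(r+1)$ sites, all at distance $r+1$ from $v$.

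By (10), the true conditional probability and $\tau_v$ differ by at most $16(r+1)e^{-cr}$. Both are at least $e^{-b}$, by (F1). Summing the logarithms of their ratios over $v$, and adjusting the constants, gives the first bound in (14). The second follows from $\sum\pi^2/P_r\le\max\pi/P_r$.

The middle term of (15) equals $\pi(\mathbf h)/P_r(\mathbf h)$, so (15) follows from (14). Each $\tau_v$ is computed by summing out the sites of $D_v$ one at a time, row by row, in $O(r^2)R^{O(r)}$ operations. This gives the running time. $\blacksquare$

Theorem 3 applies to both algorithms compared in [1]. Importance sampling from $P_r$ reaches relative accuracy $\varepsilon$ with one sample. So does the estimator of [2], once its uniform reference distribution is replaced by $P_r$, in the manner of [22].

The likelihood $A(\mathbf h_{obs})/Z$ of every fully observed image is therefore approximable in polynomial time. For an image $\mathbf y_{obs}$ observed through a fixed memoryless channel with positive transition probabilities, the likelihood is $Z_{noisy}(\mathbf y_{obs})/Z$. The numerator is the partition function of the posterior, which is an inhomogeneous GRF of the type considered here. The same conclusion holds, provided that the sampler of this posterior also has $\lambda_{\max}\le1-\gamma$.

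## 6. CONCLUSIONS

For two-dimensional second-order GRF's with bounded positive LTF's, a spectral gap under one boundary condition implies strong mixing under all boundary conditions, on rectangles and on the other domains of Theorem 2. The eigenvalue that appears in the analysis of the second algorithm of [1] thus controls the accuracy of the unilateral models behind the first. When it stays away from one, the likelihood can be approximated in polynomial time without changing the temperature.

The constants produced by our proof are very large, and we make no claim of practical efficiency. The algorithmic result does not cover coexisting phases, where Corollary 1 shows that the Gibbs sampler is slow under every boundary condition.
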